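\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\VV}{\mathcal V}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Possible Values of the Topological Entropy\\ of Boolean Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The topological entropy of a Boolean control network (BCN) is the growth rate of the number of state trajectories that its inputs can produce. Laschov and Margaliot asked which numbers are the entropy of a BCN with $n$ state variables and $m\le n$ inputs.

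We answer this question up to a constant factor in $n$. We give three conditions on the degree and the Galois conjugates of an algebraic integer $\lambda\in(1,2^m]$. They are necessary for $\log\lambda$ to be an entropy with $n$ state variables, and sufficient for it to be an entropy with $3n+m+O(\log n)$ state variables and the same $m$ inputs. The factor $3$ cannot be lowered below $2$. We also prove a sharp threshold. Fix $m$ and $R>1$, and consider the algebraic integers of degree $d$ in a fixed compact subinterval of $(R,2^m)$ whose other conjugates have modulus at most $R$. As $d\to\infty$, the fraction of them whose logarithm is an entropy jumps from $0$ to $1$ when $2^n$ passes $\frac{\log R}{4(2^m-1)}\,\frac{d^2}{\log d}$.
\end{abstract}

\section{Introduction}

A Boolean network describes finitely many ON/OFF variables that update one another in discrete time. Such networks have served as models of gene regulation since the work of \citet{kauffman}. Adding external Boolean signals gives a Boolean control network (BCN); the cell cycle model of \citet{faure} is an example. The algebraic state-space representation (ASSR) of \citet{cheng} turns many questions on BCNs into questions on non-negative matrices.

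\citet{hochma} introduced the topological entropy of a BCN and showed that it is the logarithm of the Perron root of a matrix obtained from the ASSR. With $m$ inputs the entropy is at most $m\log2$. \citet{lm} described the BCNs that attain this value. They closed by asking for a characterization of all the values that are attained with $n$ state variables and $m$ inputs. This is a minimal realization problem: how much memory does a network need in order to give its inputs a prescribed amount of influence?

If the size of the system is ignored, the answer is classical. By a theorem of \citet{lind}, the non-zero Perron roots of non-negative integer matrices are the weak Perron numbers (see also \citealp{thurston}). Much less is known about the size. \citet{yazdi1} proved a lower bound in terms of the position of a non-real conjugate. The best general upper bound that we know of is due to \citet{yazdi2}; see also the survey of \citet{rz}. For a Perron number $\lambda$ of degree $d\ge3$ whose other conjugates have modulus at most $\rho\lambda$, it gives an irreducible matrix of order at most
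\begin{equation}\label{eq:yazdi}
\big(8d/(1-\rho)\big)^{d^2}\,|\operatorname{disc}\mathbb Q(\lambda)|^{1/2}.
\end{equation}
These upper and lower bounds can be exponentially far apart. They also do not take the number of inputs into account.

In this paper we prove two results. Theorem~\ref{thm:char} characterizes the entropy values up to a constant factor in $n$, for all $1\le m\le n$. Its main condition is that the normalized conjugates of $\lambda$ lie in the region of \citet{karp}, which comes from the theory of Markov chains. The proof replaces \eqref{eq:yazdi} by a bound that is polynomial in $d$ and $1/(1-\rho)$, and it uses no more inputs than the inequality $\log\lambda\le m\log 2$ requires. Theorem~\ref{thm:sharp} concerns a fixed $m$, and numbers $\lambda$ that are bounded away from $2^m$ and whose other conjugates lie in a fixed smaller disc. For almost all such numbers of large degree, it finds the threshold for the number of states, including the leading constant.

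Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

For $1\le m\le n$, let $\mathcal B_n^m$ be the set of BCNs
\[
X(k+1)=f(X(k),U(k)),\qquad X(k)\in\{0,1\}^n,\quad U(k)\in\{0,1\}^m,
\]
where $f$ is an arbitrary Boolean map. Throughout, $q:=2^m$. A BCN is \emph{controllable} if every state can be steered to every other state. Its \emph{topological entropy} is $\lim_{j}j^{-1}\log|\mathcal A^j|$, where $\mathcal A^j$ is the set of state trajectories of length $j$, over all controls and initial states.

Let $M$ be the $2^n\times2^n$ zero-one matrix with $M_{ba}=1$ if some input moves state $a$ to state $b$. In the ASSR, this is the Boolean sum of the $q$ blocks of the transition matrix. The entropy is the logarithm of the Perron root of $M$ \citep{hochma}.

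Let $\HH_n^m$ be the set of entropies of the BCNs in $\mathcal B_n^m$. It contains $0$ and lies in $[0,\log q]$. Adding a constant state variable shows that $\HH_n^m\subseteq\HH_{n+1}^m$. Let $n_m(\lambda)$ be the least $n\ge m$ with $\log\lambda\in\HH_n^m$.

A real algebraic integer $\lambda\ge1$ is a \emph{weak Perron number} if all its conjugates have modulus at most $\lambda$. It is a \emph{Perron number} if all its other conjugates have modulus less than $\lambda$.

The \emph{Karpelevich region} $\Theta_K$ is the set of eigenvalues of $K\times K$ stochastic matrices. \citet{karp} described it explicitly. It lies in the closed unit disc, grows with $K$, and is closed under taking powers. Circulant matrices show that it contains the convex hull of the $K$th roots of unity.

We use the Perron--Frobenius theory as in \citet[Ch.~8]{horn}. In particular, if a non-negative matrix has a positive eigenvector, then the corresponding eigenvalue is its Perron root. We also use four known facts.
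\begin{itemize}
\item[(F1)] If $K\ge3$ and $z\in\Theta_K$, then $\operatorname{Re}z+|\operatorname{Im}z|\tan(\pi/K)\le1$ \citep{dd,ks}.
\item[(F2)] If an irreducible polynomial in $\Z[x]$ has exactly $p$ roots of maximal modulus, and one of them is real, then it is a polynomial in $x^p$ \citep{boyd}.
\item[(F3)] A weak Perron number $\lambda>1$ of degree $d$ satisfies $1/\log\lambda=O(d\log^3 2d)$. Indeed, its Mahler measure is at most $\lambda^d$, and the logarithm of this measure is at least $c/\log^32d$ for an absolute $c>0$ \citep{dob}.
\item[(F4)] Every Euclidean lattice of rank $r$ has a basis $(b_i)$, with dual basis $(b_i^*)$, such that $|b_i|\,|b_i^*|\le\exp(O(\log^22r))$ for all $i$ \citep{seysen}.
\end{itemize}

A \emph{$q$-graph} is a finite directed graph, with loops and parallel edges allowed, in which every out-degree is at most $q$. Its Perron root is that of its adjacency matrix. Paths may repeat vertices. The next two lemmas use standard devices of symbolic dynamics and coding (see \citealp{lindmarcus}).

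\begin{lemma}\label{lem:bcn}
Suppose that a $q$-graph has Perron root $\lambda>1$ and $N_1$ vertices, of which $N_2$ receive parallel edges. If $n\ge m$ and $2^n\ge N_1+qN_2$, then some controllable BCN in $\mathcal B_n^m$ has entropy $\log\lambda$.
\end{lemma}

\begin{proof}
To \emph{split} a vertex means to replace it by several copies, distribute its incoming edges among them, and give each copy all its outgoing edges. This preserves the out-degrees and the number of paths of each length from each vertex. Hence it preserves the Perron root.

Split each of the $N_2$ vertices into $q$ copies so that no parallel edges remain. Pass to a strongly connected component with Perron root $\lambda$. Since $\lambda>1$, some vertex has at least two incoming edges. Split it into two copies, each with an incoming edge. The graph stays strongly connected and free of parallel edges. Repeat until there are $2^n$ vertices. Finally, define $f$ by mapping the $q$ input values onto the successors of each vertex.
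\end{proof}

\begin{lemma}\label{lem:conn}
Let $a,b_1,\dots,b_r$ be vertices of a $q$-graph, where $a$ has no outgoing edges. Let $\ell\ge1$, and let $c_1,\dots,c_r\ge0$ be integers with $1\le\sum c_i\le q^\ell$. One can extend the $q$-graph by at most $2r\ell$ new vertices, adding edges only out of $a$ and the new vertices, so that the following holds. Every path from $a$ next meets an old vertex after exactly $\ell$ steps, and there are $\sum c_i$ such paths, of which $c_i$ end at $b_i$.
\end{lemma}

\begin{proof}
Take the complete $q$-ary tree of depth $\ell$ with root $a$. Label its first $c_1$ leaves by $b_1$, the next $c_2$ leaves by $b_2$, and so on. Delete the nodes that have no labeled leaf, and identify each remaining leaf with its label. At each depth, the nodes all of whose leaves have the label $b_i$ have identical subtrees, and we merge them. Every other remaining node lies above the last leaf of one of the $r$ blocks. So at most $2r$ nodes remain at each depth.
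\end{proof}

We call this extension a \emph{connector} of length $\ell$.

\section{Main results}\label{sec:main}

We say that a real number $\lambda>1$ is \emph{$N$-admissible} if
\begin{itemize}
\item[(a)] $\lambda$ is an algebraic integer of degree at most $N$;
\item[(b)] $\lambda'/\lambda\in\Theta_N$ for every conjugate $\lambda'$ of $\lambda$;
\item[(c)] every conjugate with $|\lambda'|<\lambda$ satisfies $1-|\lambda'|/\lambda\ge(8N^7\lambda^{2N})^{-1}$.
\end{itemize}

\begin{theorem}\label{thm:char}
There is an absolute constant $C$ such that the following hold whenever $1\le m\le n$ and $1<\lambda\le2^m$.
\begin{itemize}
\item[(i)] If $\log\lambda\in\HH_n^m$, then $\lambda$ is $2^n$-admissible.
\item[(ii)] If $\lambda$ is $2^n$-admissible, then $\log\lambda\in\HH^m_{n'}$ for all $n'\ge3n+m+5\log_2n+C$.
\item[(iii)] If $\lambda$ satisfies (a) and (b) with $N=2^n$, then $\log\lambda\in\HH^m_{n'}$ for all $n'\ge6n+m+3\log_2n+C$.
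\end{itemize}
In (ii) and (iii), the BCN can be chosen controllable.
\end{theorem}

Real conjugates of a weak Perron number always satisfy (b) for $N\ge2$. Hence, for fixed $m$, every totally real weak Perron number $\lambda\le2^m$ of degree $d\ge2$ has $n_m(\lambda)$ of order $\log d$. The next example shows that non-real conjugates can raise this to order $d$.

\begin{example}
The polynomial $x^{7s}(x-2)^3+2x^{3s}(x-2)-2$ is irreducible by Eisenstein's criterion. For large $s$, Rouch\'e's theorem places $7s$ of its roots in $|x|<3/2$. For bounded $y$, the substitution $x=2+4^{-s}y$ gives the equation $y^3+2y=2^{1-s}+O(s4^{-s})$. So the other three roots are
\[
\lambda=2+8^{-s}+o(8^{-s}),\qquad \lambda'=2\pm i\sqrt2\,4^{-s}-\tfrac12 8^{-s}+o(8^{-s}).
\]
Thus $\lambda$ is a Perron number of degree $7s+3$ in $(2,4)$. By (F1), $\lambda'/\lambda\in\Theta_N$ forces $\tan(\pi/N)=O(2^{-s})$. Hence $n_2(\lambda)\ge s-O(1)$.
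\end{example}

The second result shows that some loss between (i) and (ii) is unavoidable. Fix $m\ge1$ and real numbers
\[
1<R<\lambda_-<\lambda_+<2^m .
\]
Let $\PP_d$ be the finite set of algebraic integers $\lambda\in[\lambda_-,\lambda_+]$ of degree $d$ whose other conjugates have modulus at most $R$. Put
\[
N_d:=\frac{\log R}{4(2^m-1)}\cdot\frac{d^2}{\log d}.
\]

\begin{theorem}\label{thm:sharp}
Let $m,R,\lambda_-,\lambda_+$ be fixed as above.
\begin{itemize}
\item[(i)] For large $d$, every $\lambda\in\PP_d$ satisfies $2^{n_m(\lambda)}=O(N_d)$.
\item[(ii)] For every $\delta\in(0,1)$ there is $c>0$ such that, for large $d$, all but a fraction $e^{-cd^2}$ of the numbers $\lambda\in\PP_d$ satisfy
\[
\log\lambda\in\HH_n^m\ \text{ if }\ 2^n\ge(1+\delta)N_d,\qquad
\log\lambda\notin\HH_n^m\ \text{ if }\ 2^n\le(1-\delta)N_d .
\]
\end{itemize}
\end{theorem}

Thus $n_m(\lambda)=\lceil\log_2N_d+o(1)\rceil$ for almost all $\lambda\in\PP_d$.

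\begin{example}
Take one input, $R=\sqrt2$ and $[\lambda_-,\lambda_+]=[1.5,1.9]$. For large $n$, BCNs with $n$ state variables realize almost all of $\PP_d$ when $d\sim(2-\delta)\sqrt{n2^n}$, and almost none of it when $d\sim(2+\delta)\sqrt{n2^n}$. The order of $M$ alone would allow degrees up to $2^n$.
\end{example}

\begin{remark}
For large $d$, every $\lambda\in\PP_d$ is $2^n$-admissible with $n=\lceil\log_2d\rceil$, because $\Theta_N$ contains the disc of radius $\cos(\pi/N)$. Almost all of these numbers need $(2-o(1))n$ state variables. So, for any fixed $m$, the factor $3$ in Theorem~\ref{thm:char}(ii) cannot be replaced by a number below $2$.
\end{remark}

\subsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:char}(i)]
Let $N=2^n$, and let $B$ be an irreducible principal submatrix of the transpose of $M$ with Perron root $\lambda$. All the conjugates of $\lambda$ are eigenvalues of $B$. This gives (a).

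Let $u$ and $v$ be positive left and right eigenvectors of $B$ with $\sum_a u_av_a=1$. The matrix $T_{ab}:=B_{ab}v_b/(\lambda v_a)$ is stochastic and similar to $B/\lambda$. This gives (b).

The stationary distribution of $T$ is $\pi_a=u_av_a$. Along an edge $a\to b$ we have $v_b\le\lambda v_a$ and $u_a\le\lambda u_b$. So every entry of $v$ is at least $\lambda^{1-N}\max v$, and likewise for $u$. Since $\max u\cdot\max v\ge1/N$, every edge satisfies
\[
\pi_aT_{ab}=u_av_b/\lambda\ge\lambda^{-2N}/N .
\]
Let $T\phi=z\phi$ with $|z|<1$, normalized so that $\phi_o=\max_a|\phi_a|=1$ for some index $o$. Expanding the square gives
\[
\sum_{a,b}\pi_aT_{ab}|\phi_b-z\phi_a|^2=(1-|z|^2)\sum_a\pi_a|\phi_a|^2\le2(1-|z|).
\]
Put $\eta:=(2N\lambda^{2N}(1-|z|))^{1/2}$. Then $|\phi_b-z\phi_a|\le\eta$ on every edge. Hence $|\phi_b-z^k|\le k\eta$ whenever a path of length $k$ leads from $o$ to $b$.

Let $p$ be the period of $T$, and let $Y$ be the cyclic class of $o$. The restriction of $T^p$ to $Y$ is primitive. By Wielandt's bound, paths of length $k:=p|Y|^2\le N^3$ lead from $o$ to every $b\in Y$. Stationarity gives $\sum_{b\in Y}\pi_b\phi_b=z^p\sum_{b\in Y}\pi_b\phi_b$, so this sum is zero. Averaging over $Y$ now yields $|z|^k\le k\eta$. Also $|z|^k\ge1-k(1-|z|)\ge1-k\eta$. Thus $\eta\ge1/(2N^3)$, which is (c).
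\end{proof}

\subsection{Sufficiency}

Parts (ii) and (iii) of Theorem~\ref{thm:char} follow from the next result. In this subsection all implied constants are absolute.

\begin{proposition}\label{prop:poly}
Let $\lambda\in(1,q]$ be an algebraic integer of degree $d$. Let $K\ge3$ and $0<\varepsilon\le1$. Suppose that every conjugate $\lambda'$ satisfies $\lambda'/\lambda\in\Theta_K$, and either $|\lambda'|=\lambda$ or $|\lambda'|\le(1-\varepsilon)\lambda$. Then $\lambda$ is the Perron root of a $q$-graph with
\[
O\Big(d\,(K+d)\big(d\log^52d+\log_\lambda(1/\varepsilon)\big)\Big)
\]
vertices.
\end{proposition}

In the setting of \eqref{eq:yazdi}, one may take $\varepsilon=1-\rho$ and $K=O(\varepsilon^{-1/2})$. By (F3), the bound is then polynomial in $d$ and $1/(1-\rho)$.

Like \citet{lind}, \citet{thurston} and \citet{yazdi2}, we work with lattice points in an invariant cone built from polygons. Generating all these points may take very many generators. We generate only the points that lie deep inside the cone, and reach them by applying a power of $\lambda$.

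We first choose the polygons. For even $J\ge4$, let $\|\cdot\|_J$ be the norm on $\mathbb C\cong\R^2$ whose unit ball is the convex hull of the $J$th roots of unity. Then $|z|\le\|z\|_J\le2|z|$. Also $\|zw\|_J\le\|z\|_J\|w\|_J$, because a product of two vertices is a vertex.

\begin{lemma}\label{lem:polygon}
If $K\ge3$ and $0\ne z\in\Theta_K$, then $\|z\|_J\le|z|^{1/2}$ for some even $J\in[5K,9K]$.
\end{lemma}

\begin{proof}
Write $z=e^{-\eta+i\theta}$. By Dirichlet's theorem there are integers $l$ and $1\le k\le2K$ such that $\varphi:=|k\theta-2\pi l|\le\pi/K$. Applying (F1) to $z^k$ gives $e^{-k\eta}\cos(\pi/K-\varphi)\le\cos(\pi/K)$. Therefore
\[
k\eta\ge\int_{\pi/K-\varphi}^{\pi/K}\tan x\,dx\ge\frac{\pi\varphi}{2K}.
\]
Let $J$ be a multiple of $2k$ in $[5K,9K]$. The function $x\mapsto\log\|e^{ix}\|_J$ has period $2\pi/J$, and on $[0,2\pi/J]$ it equals $\log\cos(x-\pi/J)-\log\cos(\pi/J)$. So it vanishes at $2\pi l/k$ and has Lipschitz constant $\tan(\pi/J)\le\pi/(4K)$. Thus
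\[
\log\|z\|_J\le-\eta+\frac{\pi}{4K}\cdot\frac\varphi k\le-\frac\eta2. \qedhere
\]
\end{proof}

Next, let $W$ be a real normed space whose unit ball is a polytope. Let $\VV$ consist of $0$ and the vertices of this polytope. Give $V=\R\times W$ the norm $\|(y_0,y')\|=|y_0|+\|y'\|$. Fix $0<\tau\le1/2$. We say that $g\in V$ is \emph{$S$-near} $v\in\VV$ if $\|g-S(1,v)\|\le\tau S$. We measure depth inside the cone by the $1$-Lipschitz function
\[
\chi(y):=(1-\tau)y_0-\|y'\| .
\]

\begin{lemma}\label{lem:round}
Let $\sigma,S\ge1$ and $r=\dim V$. Let $\Gamma\subset V$ be a lattice with a basis $b_1,\dots,b_r$ such that $\sum|\xi_i|\le\sigma\|\sum\xi_ib_i\|$ for all $\xi\in\R^r$. For each $v\in\VV$, let $g_v\in\Gamma$ be $S$-near $v$. Then every $y\in\Gamma$ with $\chi(y)\ge8r\sigma S^2$ is a non-negative integer combination of at most $2r+1$ of the vectors $g_v$ and $g_0\pm b_i$.
\end{lemma}

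\begin{proof}
We first show that the cone spanned by the $g_v$ contains $\{\chi\ge0\}$. Suppose that the linear functional $y\mapsto\alpha y_0+\psi(y')$ has norm $\max(|\alpha|,\|\psi\|)=1$ and is non-negative on every $g_v$. Then $\alpha+\psi(v)\ge-\tau$ for all $v\in\VV$, so $\alpha\ge\|\psi\|-\tau$. This forces $\alpha\ge1-\tau$. So the functional is non-negative wherever $\chi\ge0$, and the claim follows from Farkas' lemma.

Let $t=\lceil3r\sigma S\rceil$. Then $\|tg_0\|\le8r\sigma S^2$, so $\chi(y-tg_0)\ge0$. By Carath\'eodory's theorem, $y-tg_0=\sum\alpha_vg_v$ with $\alpha_v\ge0$ and at most $r$ non-zero terms. The vector $\sum(\alpha_v-\lfloor\alpha_v\rfloor)g_v$ lies in $\Gamma$ and has norm at most $3rS$. So it equals $\sum\xi_ib_i$, where the $\xi_i$ are integers and $\sum|\xi_i|\le t$. Hence
\[
y=\sum_v\lfloor\alpha_v\rfloor g_v+\sum_i|\xi_i|\big(g_0+\sgn(\xi_i)b_i\big)+\Big(t-\sum_i|\xi_i|\Big)g_0. \qedhere
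\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
If $\lambda=q$, take one vertex with $q$ loops. Assume that $\lambda<q$.

\emph{Step 1: the space.} By (F2), there is a divisor $p$ of $d$ such that $\mu:=\lambda^p$ is a Perron number of degree $r=d/p$. List its other conjugates $\mu_j$, taking one from each complex conjugate pair. Then $\mu_j/\mu\in\Theta_K$ and $|\mu_j/\mu|\le1-\varepsilon$.

If $\mu_j$ is real, let $F_j=\R$ with its usual norm. Otherwise, let $F_j=\mathbb C$ with the norm that Lemma~\ref{lem:polygon} provides for $\mu_j/\mu$. Let $W=\prod_jF_j$ with the sum of these norms, and define $V$ and $\VV$ as above. Every non-zero $v\in\VV$ lies in a single factor, and $|\VV|=O(Kd)$.

The embeddings of $\mathbb Q(\mu)$ map $\Z[\mu]$ onto a lattice $\Lambda\subset V$. Multiplication by $\mu$ is a linear map $A$ with $A\Lambda\subseteq\Lambda$. It preserves each factor of $V$, acts on the first factor as $\mu$, and has norm at most $(1-\varepsilon/2)\mu$ on $W$.

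Put $\tau:=\varepsilon\lambda^{-4d}/8$. If $g$ is $S$-near some $v\in\VV$ and $L\ge1$, then
\begin{equation}\label{eq:deep}
\chi(A^Lg)\ge\mu^LS(\varepsilon/2-2\tau)\ge\varepsilon\mu^LS/4 .
\end{equation}
We also claim that $\tau\le(q-\lambda)/(q+\lambda)$, that is,
\begin{equation}\label{eq:tau}
(1+\tau)/(1-\tau)\le q/\lambda .
\end{equation}
This is clear if $\lambda\le3q/4$. Otherwise $\lambda>3/2$ and $2q<\lambda^4$. The minimal polynomial of $\lambda$ takes a non-zero integer value at $q$, so $(q-\lambda)(2q)^{d-1}\ge1$. Hence $(q-\lambda)/(q+\lambda)\ge(2q)^{-d}\ge\tau$.

\emph{Step 2: a lattice basis.} The Euclidean norm on $V$ satisfies $|y|\le\|y\|\le2d|y|$. Take a basis $(b_i)$ of $\Lambda$ as in (F4). A non-zero algebraic integer has a conjugate of modulus at least $1$, so $|b_i|\ge1$. Each $b_i^*$ takes a non-zero integer value on the image of one of $1,\mu,\dots,\mu^{r-1}$, so $|b_i^*|\ge1/(d\lambda^d)$. Combined with (F4), these two lower bounds give a number $1\le\sigma\le\exp(O(\log^22d))$ such that
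\[
\sum_i|\xi_i|\le\sigma\Big\|\sum_i\xi_ib_i\Big\|\quad\text{for all }\xi,\qquad\sum_i\|b_i\|\le\sigma\lambda^d .
\]
Let $H:=\lceil C_0d\sigma\lambda^d/\tau\rceil$, where $C_0$ is a large absolute constant. Every point of $V$ is within distance $H$ of $\Lambda$. Let $L_1$ and $L_2$ be the least integers with $\mu^{L_1}\ge H^2$ and $\mu^{L_2}\ge H^6$. Since $\mu\le H$, we have $\mu^{L_1}\le H^3$.

\emph{Step 3: the generators.} Let $e_1,\dots,e_r$ be the standard real basis of $V$, consisting of $1$ in each real factor and $1,i$ in each complex factor. For $v\in\VV$, obtain $x_v$ from $H(1,v)$ by rounding its standard coordinates to nearest integers. Then $x_0=(H,0)$ and $\|x_v-H(1,v)\|\le2$. Each $x_v$ has at most three non-zero coordinates, and their absolute values sum to at most $4H$. Obtain $\tilde A$ from the matrix of $A^{L_1}$ in the same way. It preserves each factor of $V$.

Choose a linear map $\Phi=H^4I+\Psi$ with $\Phi e_k\in\Lambda$ and $\|\Psi e_k\|\le H$ for all $k$. Define the lattice vectors
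\[
g_v:=\Phi x_v,\qquad w_k:=A^{L_1}\Phi e_k-\Phi\tilde Ae_k .
\]
Since $w_k=H^4(A^{L_1}-\tilde A)e_k+A^{L_1}\Psi e_k-\Psi\tilde Ae_k$, we have $\|w_k\|=O(H^4)$. Let $G$ be the indexed family
\[
g_v\quad(v\in\VV),\qquad g_0\pm b_k,\quad g_0\pm\Phi e_k,\quad g_0\pm w_k\quad(1\le k\le r).
\]
Each $g_v$ is within $O(H^4)$ of $H^5(1,v)$, and each other member is within $O(H^4)$ of $H^5(1,0)$. As $\tau H\ge C_0$, they are $H^5$-near $v$ and $0$, respectively.

\emph{Step 4: the relations.} Let $g$ be $g_0$ or one of the last $6r$ members of $G$. By \eqref{eq:deep},
\[
\chi(A^{L_2}g)\ge\varepsilon H^{11}/4\ge8r\sigma H^{10}.
\]
By Lemma~\ref{lem:round}, $A^{L_2}g$ is a non-negative integer combination of at most $2d+1$ members of $G$.

For the remaining members we find shorter relations. Let $0\ne v\in\VV$ lie in $F_j$, write $x_v=\sum\xi_ke_k$, and put
\[
y:=\tilde Ax_v-\Big(\sum_k|\xi_k|\Big)x_0 .
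\]
This vector lies in $\R\times F_j$, has integer coordinates, and is within $O(H^2)$ of $A^{L_1}x_v$. As $x_v$ is $H$-near $v$, \eqref{eq:deep} gives $\chi(y)\ge\varepsilon H^3/4-O(H^2)\ge48H^2$. Apply Lemma~\ref{lem:round} in the space $\R\times F_j$ with its standard lattice, taking $2$ for $\sigma$ and $H$ for $S$. It writes $y$ as a non-negative integer combination of at most seven of the vectors $x_{v'}$ and $x_0\pm e_k$. The map $\Phi$ sends these vectors to members of $G$. By the definition of $w_k$,
\[
A^{L_1}g_v=\Phi y+\sum_k|\xi_k|\big(g_0+\sgn(\xi_k)w_k\big).
\]
So $A^{L_1}g_v$ is a non-negative integer combination of at most ten members of $G$.

\emph{Step 5: the graph.} Let $\omega(g)$ be the first coordinate of $g\in G$. It lies between $(1-\tau)H^5$ and $(1+\tau)H^5$. Step~4 gives integers $c_{gg'}\ge0$ and lengths $\ell(g)\in\{pL_1,pL_2\}$ such that
\begin{equation}\label{eq:rel}
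\lambda^{\ell(g)}\omega(g)=\sum_{g'\in G}c_{gg'}\,\omega(g').
\end{equation}
By \eqref{eq:tau}, $\sum_{g'}c_{gg'}\le\lambda^{\ell(g)}q/\lambda\le q^{\ell(g)}$. Take $G$ as a set of vertices. Attach to each $g$ a connector of length $\ell(g)$ with $c_{gg'}$ paths to $g'$. Extend $\omega$ backwards through the connectors by $\omega(a):=\lambda^{-1}\sum_{a\to b}\omega(b)$, summing over edges. By \eqref{eq:rel}, $\omega$ is a positive eigenvector with eigenvalue $\lambda$. So the Perron root is $\lambda$.

There are $O(Kd)$ connectors with at most ten targets, and $O(d)$ connectors with $O(d)$ targets. Hence the graph has $O((Kd+d^2)pL_2)$ vertices. Finally, (F3) gives
\[
pL_2\le d+6\log_\lambda H=O\big(d\log^52d+\log_\lambda(1/\varepsilon)\big). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}(ii) and (iii)]
Let $N=2^n$ and $K=\max(N,3)$. Under (c), take $\varepsilon=(8N^7\lambda^{2N})^{-1}$. Then $\log_\lambda(1/\varepsilon)=O(Nn^4)$ by (F3), and Proposition~\ref{prop:poly} gives a $q$-graph with $O(N^3n^5)$ vertices. Lemma~\ref{lem:bcn} yields (ii).

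For (iii), let $d$ be the degree of $\lambda$ and let $|\lambda'|<\lambda$. The number $\lambda^2-\lambda'\overline{\lambda'}$ is a non-zero algebraic integer of degree at most $d^3$. Its conjugates have modulus at most $2\lambda^2$. So it is at least $(2\lambda^2)^{1-d^3}$, and we may take $\varepsilon=(2\lambda^2)^{-d^3}$. Now $\log_\lambda(1/\varepsilon)=O(N^4n^3)$, and the graph has $O(N^6n^3)$ vertices. Apply Lemma~\ref{lem:bcn} again.
\end{proof}

\subsection{The sharp threshold}

The proof of Theorem~\ref{thm:sharp} follows a pattern from circuit complexity: a counting bound as in \citet{shannon} is matched by a construction that shares short blocks of digits, as in \citet{lupanov}. \citet{pippenger} used such sharing to build graphs with prescribed numbers of paths. Here we must also convert the minimal polynomial of $\lambda$ into non-negative path counts, with almost no increase in the number of digits. In this subsection, implied constants may depend on the fixed parameters, but not on $d$ or $\lambda$.

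For $\lambda\in\PP_d$ with minimal polynomial $P$ and other conjugates $\lambda_2,\dots,\lambda_d$, write
\[
Q(t):=\prod_{j=2}^d(1-\lambda_jt),\qquad F(t):=t^dP(1/t)=(1-\lambda t)Q(t)\in\Z[t].
\]

\begin{lemma}\label{lem:count}
For large $d$, we have $\log|\PP_d|\ge\frac12d^2\log R-O(d\log d)$.
\end{lemma}

\begin{proof}
Fix $\beta\in(\lambda_-,\lambda_+)$. Choose $c_1,c_2,\dots\in[0,2)$ successively so that all the coefficients $h_k$ in
\[
h(t):=(1-\beta t)\exp\Big(\sum_{k\ge1}c_kt^k\Big)=1+\sum_{k\ge1}h_kt^k
\]
are even integers. This is possible because $h_k-c_k$ depends only on $c_1,\dots,c_{k-1}$. The function $h$ is holomorphic in $|t|<1$, and its only zero there is the simple zero $1/\beta$. Take a circle centered at $1/\beta$ that meets the real axis inside $(1/\lambda_+,1/\lambda_-)$. Let $\eta>0$ be the minimum of $|h|$ on this circle and on $|t|=1/R$.

Consider the polynomials $F=1+\sum_{k=1}^d(h_k+2j_k)t^k$, where the $j_k$ are integers with $0\le j_k\le\eta R^k/(4d)$, and $h_d+2j_d\equiv2\pmod4$. There are at least $R^{d^2/2}e^{-O(d\log d)}$ of them. For large $d$, each satisfies $|F-h|<\eta$ on $|t|\le1/R$. By Rouch\'e's theorem, $F$ has exactly one zero in this disc, and it lies inside the small circle. By symmetry, it is real. By Eisenstein's criterion, $x^dF(1/x)$ is irreducible. So it is the minimal polynomial of a member of $\PP_d$.
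\end{proof}

Fix $R_1\in(R,\lambda_-)$. For $\gamma>0$, call $\lambda\in\PP_d$ \emph{$\gamma$-flat} if
\[
e^{-\gamma d}\le|Q(t)|\le e^{\gamma d}\qquad\text{for }|t|\le1/R_1 .
\]
Every $\lambda\in\PP_d$ is $\gamma_0$-flat, where $\gamma_0:=-\log(1-R/R_1)$.

\begin{lemma}\label{lem:flat}
For every $\gamma>0$ there is $c>0$ such that, for large $d$, all but a fraction $e^{-cd^2}$ of $\PP_d$ is $\gamma$-flat.
\end{lemma}

\begin{proof}
We first count the leading coefficients of $P$. By Newton's identities, its first $j$ coefficients after the leading $1$ determine, and are determined by, the integer power sums $p_1,\dots,p_j$ of its roots. We have $|p_j-\lambda^j|\le dR^j$. Suppose that $j\ge2$ and that $\lambda,\tilde\lambda\in\PP_d$ have the same $p_{j-1}$. Then
\[
|\lambda^j-\tilde\lambda^j|\le2q|\lambda^{j-1}-\tilde\lambda^{j-1}|\le4qdR^{j-1}.
\]
So, given the earlier power sums, $p_j$ takes $O(dR^j)$ values. This also holds for $j=1$. Hence the first $d-k$ coefficients take at most
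\begin{equation}\label{eq:prefix}
R^{(d-k)^2/2}e^{O(d\log d)}
\end{equation}
values.

The function $u=\log|Q|$ is harmonic in $|t|<1/R$, and $u(0)=0$. Let $R_0=Re^\theta$, where $0<\theta<\log R$ and $R_0<\sqrt{RR_1}$. If $u\ge-3\theta d$ on $|t|=1/R_0$, then Harnack's inequality gives $|u|\le C\theta d$ on $|t|\le1/R_1$, with $C$ depending only on $R_1/R$. Fix $\theta\le\gamma/C$.

Suppose that $\lambda$ is not $\gamma$-flat. Then $u(1/x_0)<-3\theta d$ for some $x_0$ with $|x_0|=R_0$, and so $|P(x_0)|\le2qR^de^{-2\theta d}$. All the roots of $P$ are at distance at least $\kappa:=\min(R_0-R,\lambda_--R_0)$ from $x_0$. Therefore
\begin{equation}\label{eq:small}
|P(x)|\le(1+\theta)^d|P(x_0)|\le2qR^de^{-\theta d}\qquad\text{for }|x-x_0|\le\theta\kappa .
\end{equation}
This disc contains a member of a fixed finite family of discs of radius $\theta\kappa/2$.

Fix a disc in this family, and fix the first $d-k$ coefficients. Two polynomials with these coefficients differ by an integer polynomial of degree less than $k$. If both satisfy the bound in \eqref{eq:small} on the disc, then by Cauchy's estimates the coefficients of the difference are at most $e^{O(k)}R^de^{-\theta d}$ in modulus. Together with \eqref{eq:prefix}, this shows that the logarithm of the number of non-flat $\lambda$ is at most
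\[
\tfrac12(d-k)^2\log R+kd(\log R-\theta)+O(k^2+d\log d)=\tfrac12d^2\log R-\theta kd+O(k^2+d\log d).
\]
Take $k=\lfloor c'd\rfloor$ for a small constant $c'>0$, and compare with Lemma~\ref{lem:count}.
\end{proof}

Now fix $\nu\in(R_1,\lambda_-)$ of the form $\nu=b^{1/\ell}$, where $\ell\ge2$ and $b\le q^{\ell-1}$ are integers. Such numbers are dense in $(1,q)$. The next lemma produces the path counts. Power series were used for related realization problems by \citet{kor} and \citet{bl}.

\begin{lemma}\label{lem:series}
There is an integer $C_1\ge1$, independent of $\gamma$, with the following property. Fix $\gamma>0$, and put $k:=\lceil2\gamma d/\log\lambda_-\rceil$ and $D:=d+C_1k$. If $d$ is large and $\lambda\in\PP_d$ is $\gamma$-flat, then there are integers $a_j$, equal to zero for $j<k$, such that
\[
0<a_j\le2\lambda^k\nu^{j-k}\ \ (j\ge k),\qquad a_j=b\,a_{j-\ell}\ \ (j>D),\qquad\sum_ja_j\lambda^{-j}=1 .
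\]
\end{lemma}

\begin{proof}
Fix $R_2\in(R_1,\nu)$, and choose $C_1$ with $q^2R_2(R_1/R_2)^{C_1}<1$. Let
\[
S(t):=1+t+\dots+t^{\ell-1},\qquad T(t):=1-bt^\ell-\beta t^kS(t),
\]
where $\beta:=\lambda^k(1-b\lambda^{-\ell})/S(1/\lambda)$. Then $T(1/\lambda)=0$, and $\beta/\lambda^k$ lies between a positive constant and $1$.

The function $T/F=\sum u_jt^j$ is holomorphic in $|t|<1/R$. Since $F\in\Z[t]$ and $F(0)=1$, the coefficients $u_j$ with $j<k$ are integers. Flatness and Cauchy's estimates on $|t|=1/R_1$ give
\[
|u_j|=O(e^{\gamma d}\lambda^kR_1^j)=O(q^{2k}R_1^j).
\]
Define
\[
G(t):=\sum_{j\le C_1k}\lfloor u_j\rfloor t^j,\qquad E:=FG-T=F\cdot(G-T/F).
\]
The polynomial $E=\sum E_jt^j$ is divisible by $t^k$. On $|t|=1/R_2$, the rounding contributes $O(R_2^{-k})$ to $|G-T/F|$. So does the truncation, by the choice of $C_1$. Hence $|E|=O(e^{\gamma d}R_2^{-k})$ on this circle, and $|E_j|=O(e^{\gamma d}R_2^{j-k})$.

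Define the $a_j$ by
\[
\sum_ja_jt^j:=1-\frac{F(t)G(t)}{1-bt^\ell}=\frac{\beta t^kS(t)-E(t)}{1-bt^\ell}.
\]
The first expression shows that the $a_j$ are integers. It gives the recurrence, since $\deg FG\le D$. It also gives $\sum a_j\lambda^{-j}=1$, since $F(1/\lambda)=0$ and $\nu<\lambda$. The second expression shows that $a_j=0$ for $j<k$, and that for $j\ge k$,
\[
a_j=\beta b^{\lfloor(j-k)/\ell\rfloor}-\sum_{0\le i\le j/\ell}b^iE_{j-i\ell}=\beta b^{\lfloor(j-k)/\ell\rfloor}+O(e^{\gamma d}\nu^{j-k}).
\]
The first term lies between $\beta\nu^{j-k}/b$ and $\beta\nu^{j-k}$. Since $\lambda^k\ge e^{2\gamma d}$, it exceeds the error term when $d$ is large.
\end{proof}

\begin{lemma}\label{lem:share}
In the setting of Lemma~\ref{lem:series}, $\log\lambda\in\HH_n^m$ whenever
\begin{equation}\label{eq:size}
2^n\ge(1+o(1))\,\frac{D^2\log\nu+2kD\log q}{4(q-1)\log d},
\end{equation}
where $o(1)\to0$ as $d\to\infty$, uniformly in $\lambda$.
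\end{lemma}

\begin{proof}
We build a $q$-graph with a vertex $o$ that has exactly $a_j$ first-return paths of length $j$, for every $j$. Put
\[
s:=\Big\lfloor\log_q\frac{d^2}{\log^3d}\Big\rfloor,\qquad w:=(q-1)s,\qquad w':=\Big\lfloor\frac w{\log_q\nu}\Big\rfloor,\qquad i_0:=\Big\lceil\frac{\log_q(2\lambda^k)}w\Big\rceil .
\]
Let $t_i:=1+i(w+1)$ for $0\le i\le i_0$, and $t_i:=t_{i_0}+(i-i_0)w'$ for $i>i_0$. Here $k$ has order $d$, $w$ has order $\log d$, and $\nu<\lambda\le\lambda_+<q$. So for large $d$,
\begin{equation}\label{eq:time}
w'\ge w+1,\qquad t_{i_0}+w+2\le k .
\end{equation}

For $j\le D$, write $a_j$ in base $q^s$ and group the digits in blocks of $q-1$:
\[
a_j=\sum_{i\ge0}q^{iw}\sum_{h=0}^{q-2}x_{ijh}\,q^{hs},\qquad0\le x_{ijh}<q^s .
\]
We claim that $x_{ijh}\ne0$ implies $j\ge t_i+w+2$. For $i\le i_0$, this follows from $j\ge k$ and \eqref{eq:time}. For $i>i_0$, we have $q^{iw}\le a_j\le q^{i_0w}\nu^{j-k}$. So $j\ge k+(i-i_0)w'$, and \eqref{eq:time} applies again. From now on, $i$ ranges over the indices with $t_i+w+2\le D$.

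Besides $o$, the graph has four parts.

\emph{The table.} For $0\le h\le q-2$ and $1\le x<q^s$, create a vertex $[h,x]$. Attach to it a connector of length $w$ with $xq^{hs}$ paths to $o$. This is possible because $xq^{hs}<q^w$. The table has $O(q^sw)=O(d^2/\log^2d)$ vertices.

\emph{The spine.} Create vertices $v_i$ and an edge $o\to v_0$. Join $v_i$ to $v_{i+1}$ by a chain of $t_{i+1}-t_i\ge w+1$ links. Each of its last $w$ links consists of $q$ parallel edges, and the other links are single edges. Thus $v_i$ is reached from $o$ by $q^{iw}$ paths of length $t_i$. The spine has at most $D$ vertices.

\emph{The rows.} From $v_i$, start a chain of single edges through new vertices $r_{ij}$, where $j=t_i+w+2,\dots,D$. Then $r_{ij}$ is reached from $o$ by $q^{iw}$ paths of length $j-w-1$. For every $h$ with $x_{ijh}\ne0$, add an edge from $r_{ij}$ to $[h,x_{ijh}]$. Each $r_{ij}$ has out-degree at most $q$ and in-degree one. By the claim, the paths through the rows give exactly $a_j$ first returns of length $j$, for each $j\le D$.

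\emph{The tail.} Add an edge $o\to y$ and a chain $z_\ell\to\dots\to z_1\to z_0\to o$. Attach to $y$ a connector of length $D-2$ with $a_{D+l}$ paths to $z_l$, for $1\le l\le\ell$. This is possible because $\sum_la_{D+l}\le2\ell\lambda_+^{D+\ell}\le q^{D-2}$ for large $d$. Add an edge $z_0\to y'$, and attach to $y'$ a connector of length $\ell-1$ with $b$ paths to $z_0$. By the recurrence, the tail gives exactly $a_j$ first returns of length $j$, for each $j>D$. It has $O(D)$ vertices.

The vertices $o$, $v_i$ and $z_0$ have out-degree at most $2\le q$, so this is a $q$-graph. Delete the vertices from which $o$ cannot be reached. Put $\omega(o)=1$. For any other vertex $a$, let $\omega(a)$ be the sum of $\lambda^{-\text{length}}$ over the paths from $a$ that stop on first reaching $o$. The sum is finite, because the only cycles avoiding $o$ are the $b$ cycles of length $\ell$ through $z_0$, and $b<\lambda^\ell$. Since $\sum a_j\lambda^{-j}=1$, the vector $\omega$ is a positive eigenvector with eigenvalue $\lambda$.

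By \eqref{eq:time}, the number of row vertices is at most
\[
(i_0+1)D+\sum_{l\ge1}\max(D-lw',0)\le\frac{kD}w+\frac{D^2}{2w'}.
\]
None of them receives parallel edges, and there are only $O(d^2/\log^2d)$ other vertices. Since $w\sim2(q-1)\log d/\log q$, Lemma~\ref{lem:bcn} gives \eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (i), apply Lemma~\ref{lem:share} with $\gamma=\gamma_0$. Then $k$ and $D$ are $O(d)$.

For (ii), choose $R_1$ and $\nu$ so close to $R$ that $\log\nu<(1+\delta/2)\log R$. This fixes $C_1$. Then choose $\gamma$ so small that the right-hand side of \eqref{eq:size} is at most $(1+\delta)N_d$ for large $d$. Lemmas~\ref{lem:flat} and~\ref{lem:share} give the first assertion.

For the second assertion, let $N=\lfloor(1-\delta)N_d\rfloor$. If $\log\lambda\in\HH_n^m$ and $2^n\le N$, then $\lambda$ is the Perron root of a strongly connected $q$-graph with $N'\le N$ vertices. Number these vertices in breadth-first order, and give each one $q$ slots for its outgoing edges. Record for each slot whether it is empty, discovers a new vertex, or points to a known vertex. In the last case, record also the number of that vertex. This record determines the graph. Exactly $N'-1$ slots discover a new vertex. So the number of possible values of $\lambda$ is at most
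\[
N\cdot3^{qN}N^{(q-1)N+1}=\exp\big((1-\delta+o(1))\tfrac12d^2\log R\big).
\]
By Lemma~\ref{lem:count}, these values form a fraction at most $e^{-cd^2}$ of $\PP_d$, for some $c>0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The degree of $\lambda$ and the position of its conjugates determine, up to a constant factor, how many state variables a BCN with $m$ inputs needs in order to have entropy $\log\lambda$. Controllability costs nothing extra. For fixed $m$ and almost all $\lambda\in\PP_d$, the required number is $\lceil\log_2N_d+o(1)\rceil$. In this case the transition graph needs to be just large enough to store the digits of the minimal polynomial.

We have not obtained an exact membership criterion for $\HH_n^m$. For fixed $m$, the best possible factor in Theorem~\ref{thm:char}(ii) lies between $2$ and $3$, and its value is open. It is also open whether the constant in Theorem~\ref{thm:sharp}(ii) suffices for every member of $\PP_d$, and what the threshold is when the conjugates may approach the circle of radius $\lambda$. Finally, our realizations use arbitrary update functions. For biological models, it would be useful to know what changes when each variable has only a few regulators.

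\end{document}
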